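# Lanczos Iteration Is Pass-Optimal for Spectral Low Rank Approximation in Strongly Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Lanczos Iteration computes a rank $k$ approximation of an $n\times n$ matrix, within a factor $1+\epsilon$ of optimal in the spectral norm, in $O(\log n/\sqrt\epsilon)$ passes over the entries. We prove that every randomized algorithm with $M\le\epsilon^4n^2$ bits of memory needs $\Omega(\log(n^2/M)/\sqrt\epsilon)$ passes, provided that $\epsilon$ is below an absolute constant and $k\le\epsilon n/4$. In this range the two bounds match when $M\le n^{2-\Omega(1)}$. Earlier bounds of this order applied only to algorithms that see the matrix through matrix-vector products. Ours allows sampling, quantization, sketching and any other computation.

The proof shows that the information revealed about a vector common to two random subspaces grows by a factor of only $1+O(\sqrt\epsilon)$ per pass. The same method shows that least squares with large condition number $\kappa$ needs $\Omega(\kappa)$ passes in memory $n^2/\kappa^4$. We also consider the proposal of Achlioptas and McSherry to reintroduce sampled entries gradually. For prefixes of one random order and memory $n^{3/2-\Omega(1)}$, we show that every schedule reads $\Omega(n^2\log n)$ entries in the worst case.

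## 1 Introduction

When a matrix is too large to keep in memory, the cost of working with it is largely the cost of reading it. The standard methods for finding its leading singular vectors read it many times, and they seem to make poor use of each reading. From $n^2$ entries they compute a few vectors and forget everything else.

Could a cleverer reader do better? With room for, say, $n^{1.9}$ bits, it could keep a large sample of the entries, each rounded to one bit. It could choose that sample in light of earlier passes, or store a summary that has nothing to do with linear algebra. We will see that, in the worst case, all this freedom is worth at most a constant factor in the number of passes.

### 1.1 Low Rank Approximations and Passes

We write $|\cdot|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $A_k$ for a best rank $k$ approximation of $A$. We use the same letter for a subspace and for the orthogonal projection onto it. A subspace $V$ of dimension at most $k$ is a *$\beta$-approximation* of rank $k$ if
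$$|A-AV|\le\beta\,|A-A_k| .$$
If a rank $k$ matrix $D$ has $|A-D|\le\beta|A-A_k|$, then its row space is such a subspace. Our lower bounds therefore also apply to computing $D$.

An *algorithm with memory $M\ge1$* reads entries in sequence and carries at most $M$ bits from one entry to the next. It may compute without limit, and it has free access to its position and to an unlimited random string. Its output is determined by its final state and that string. All input entries are multiples of $n^{-10}$ in $[-1,1]$, so they have $O(\log n)$ bits.

Block Lanczos Iteration finds a $(1+\epsilon)$-approximation in $O(\log n/\sqrt\epsilon)$ passes [15]. It stores $O(nk\log n/\sqrt\epsilon)$ numbers. These need only $\mathrm{poly}(\log n,1/\epsilon)$ bits each, since a product with $A$ lengthens an exactly stored number by $O(\log n)$ bits.

### 1.2 Our Results

Our first result gives a matching lower bound, in both $n$ and $\epsilon$.

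**Theorem 1** *There are absolute constants $c,\epsilon_0>0$ such that the following holds. Let $0<\epsilon\le\epsilon_0$, $1\le k\le\epsilon n/4$ and $M\le\epsilon^4n^2$. Suppose that an algorithm with memory $M$ makes $p$ passes over an $n\times n$ matrix, row by row, and on every input finds a $(1+\epsilon)$-approximation of rank $k$ with probability at least $1/2$. Then*
$$p\ \ge\ c\,\frac{\log(n^2/M)}{\sqrt\epsilon}.$$

Thus, for fixed $k$ and $\epsilon=n^{-o(1)}$, the pass complexity is $\Theta(\log n/\sqrt\epsilon)$ whether the memory is $n^{1.01}$ or $n^{1.99}$. For smaller $\epsilon$ the bound is polynomial in $n$. The proof uses only that the upper half of the matrix is read before the lower half.

Achlioptas and McSherry [1] showed that a random sample of the entries preserves any structure that is strong compared with the sampling noise. They proposed to iterate on a small sample and put the omitted entries back gradually, and they asked at what rate to do so. In such a scheme every iteration reads a prefix of one random ordering of the entries. Our second result bounds what any choice of prefixes can save.

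**Theorem 2** *For every $\beta\ge1$ and $\delta\in(0,1)$ there is $c>0$ such that the following holds for large $n$ and $1\le k\le n/8$. The entries of an $n\times n$ matrix are put in a uniformly random order. An algorithm with memory $n^{3/2-\delta}$ reads them in this order and may return to the beginning whenever it likes. If on every input it finds a $\beta$-approximation of rank $k$ with probability at least $1/2$, then in the worst case it reads at least $c\,n^2\log n$ entries.*

For fixed $k$ and $\beta>1$, this is matched by reading all the entries in every iteration. There is no conflict with the speedups of [1], because the structure in our hard matrices is only a constant factor stronger than the noise.

Our third result concerns the other main use of Krylov methods. The condition number of a matrix is the ratio of its largest and smallest singular values.

**Theorem 3** *There are absolute constants $c,\kappa_0>0$ such that the following holds for $\kappa\ge\kappa_0$ and $M\le n^2/\kappa^4$. An algorithm with memory $M$ makes $p$ passes over the rows of $(A,b)$, where $A$ is $3n\times n$ with condition number at most $\kappa$. Let $z^*$ minimize $|Az-b|$. Suppose that on every such input, with probability at least $1/2$, its output $\hat z$ satisfies*
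$$|\hat z-z^*|\le|z^*|/2\qquad\text{or}\qquad|A(\hat z-z^*)|\le|Az^*|/2 .$$
*Then $p\ge c\kappa$.*

Conjugate Gradients on the normal equations reaches the second guarantee in $O(\kappa)$ passes.

### 1.3 Related Work

The upper bounds for Lanczos Iteration are due to Kuczyński and Woźniakowski [12] for the top eigenvalue, and to Musco and Musco [15] for low rank approximation. In the Frobenius norm a single pass suffices [8].

Matching lower bounds are known when the matrix is accessible only through matrix-vector products. Simchowitz, El Alaoui and Recht [19] proved one for principal components, by tracking the growth of information about a planted vector. Bakshi and Narayanan [3] proved $\Omega(\log n/\sqrt\epsilon)$ for spectral rank one approximation; see also [6, 20]. Kacham and Woodruff [11] allowed $n^{2-\Omega(1)}$ arbitrary linear measurements per round, and obtained $\Omega(\log n/\log\log n)$ rounds at constant accuracy. These models permit real-valued answers, but they exclude nonlinear summaries of the entries.

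For least squares, the classical oracle bounds are in [16]. Arjevani and Shamir [2] proved round lower bounds for distributed optimization under a structural assumption on the iterates. Sharan, Sidford and Valiant [18] proved a memory-sample tradeoff for regression and raised the question of its dependence on conditioning. Their algorithms receive fresh samples, while ours revisit a fixed input.

The closest hard instance to ours is that of Dagan, Kur and Shamir [9]. They showed that two parties holding $n-1$ vectors between them need $\Omega(n^2)$ bits to find an approximate null vector. This corresponds roughly to $\gamma=0$ below. We take $\gamma>0$, where short protocols exist, and bound their number of rounds.

Lemma 6 is the usual comparison of internal and external information [5], applied to a hidden variable. Subtracting what the other party already knows is the principle of extrinsic information in message passing, as in [17]. The main new ingredient is Lemma 9, whose constant is sharp enough to make this subtraction useful for arbitrary protocols.

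**Paper Outline.** Section 2 describes the hard instance and collects some tools. Section 3 bounds the growth of information and proves Theorem 1. Sections 4 and 5 prove Theorems 2 and 3. One technical lemma is proved in the appendix.

## 2 Hidden Structure and Random Subspaces

Let $0<\gamma\le1/10$ be such that $m=(1/2-\gamma)n$ is an integer. Choose a uniformly random unit vector $x\in\mathbb R^n$. Given $x$, choose two independent, uniformly random $m$-dimensional subspaces $P$ and $Q$ containing $x$. Alice receives $P$ and Bob receives $Q$. Given $P$ alone, $x$ is uniform on the unit sphere of $P$.

To see what to expect, suppose that Bob sends a weak estimate of $x$ and Alice projects it onto $P$. The signal is unchanged, while the squared length of the noise shrinks by a factor $m/n$. So the squared correlation with $x$ is multiplied by $n/m$, slightly more than 2. However, Bob already knew the original estimate. The part that is new to him is only
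$$\frac nm-1\approx1+4\gamma$$
times what he sent. We will show that no protocol with short messages improves the order of this rate.

### 2.1 The Spectrum of the Instance

Let $L=(I-P)+(I-Q)$. This matrix is positive semidefinite and $Lx=0$. Write $L^+$ for its pseudoinverse.

**Lemma 4** *There is an event $\mathcal G$ of probability at least $1-2e^{-\gamma^2n/32}$ on which all eigenvalues of $L$ on $x^\perp$ are at least $\gamma^2/36$. Moreover, $\mathbf E[\mathbf 1_{\mathcal G}\operatorname{Tr}L^+]\le9n/(2\gamma)$.*

**Proof:** Realize $P$ and $Q$ as the kernels of two matrices, each with $n-m$ independent standard Gaussian rows in $x^\perp$. Stack them into a matrix $G$. Then $L\succeq G^TG/|G|^2$.

On $x^\perp$, $G$ is a standard Gaussian matrix with $N=(1+2\gamma)n$ rows and $n-1$ columns. By [10, Theorem II.13], its singular values are within $\sqrt{n-1}+u$ of $\sqrt N$, except with probability $2e^{-u^2/2}$. Take $u=\gamma\sqrt n/4$ and call this event $\mathcal G$. On $\mathcal G$ the singular values lie in $[\gamma\sqrt n/2,\,3\sqrt n]$, which gives the first claim.

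The mean of the inverse Wishart distribution [14] gives $\mathbf E\operatorname{Tr}(G^TG)^+=(n-1)/(N-n)\le1/(2\gamma)$. The second claim follows. $\square$

### 2.2 Measuring What Is Known

Logarithms are natural, $\mathbf I$ denotes mutual information and $\mathrm{KL}$ denotes relative entropy. Let $\omega$ be the uniform measure on the unit sphere of $\mathbb R^n$. Besides the chain rule and data processing, we use two standard inequalities:
$$\mathbf E_\mu f\le\mathrm{KL}(\mu\|\nu)+\log\mathbf E_\nu e^f, \tag{1}$$
$$\mathrm{KL}(\mu\|\omega^r)\ge\sum_{i=1}^r\mathrm{KL}(\mu_i\|\omega), \tag{2}$$
where the $\mu_i$ are the marginals of $\mu$. We abbreviate the expectation of $\mathrm{KL}(\mathrm{law}(X\mid Z)\,\|\,\nu)$ by $\mathrm{KL}(X\mid Z\,\|\,\nu)$.

A good approximation will have to correlate with $x$, and this requires information.

**Lemma 5** *Let $0<a\le1$ and $n\ge4$. Let $V$ be a subspace of dimension at most $an/4$, determined by a random variable $Z$. If $\Pr[|Vx|^2\ge a]\ge1/3$, then $\mathbf I(x;Z)\ge an/48-1$.*

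**Proof:** For a fixed $V$, the function $|Vx|$ is 1-Lipschitz with mean at most $\sqrt a/2$. By concentration on the sphere [13], it reaches $\sqrt a$ with probability at most $e^{-an/16}$. So the event has probability at least $1/3$ under the joint law of $(x,Z)$, and at most $e^{-an/16}$ under the product of the marginals. Data processing gives $\mathbf I(x;Z)\ge an/48-\log2$. $\square$

In what follows, protocols are deterministic and have a fixed speaking order.

**Lemma 6** *Two parties hold $U$ and $U'$, and both know $R$. If $U$ and $U'$ are independent given $(x,R)$, then the transcript $\Pi$ of any finite protocol satisfies*
$$\mathbf I(x;\Pi\mid U,R)+\mathbf I(x;\Pi\mid U',R)\le\mathbf I(x;\Pi\mid R).$$

**Proof:** Expand the three terms by the chain rule. Consider a message $B$, sent by the holder of $U$, say. Let $F$ consist of $R$ and the earlier messages. Then $\mathbf I(x;B\mid U,F)=0$.

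Given $R$, the inputs consistent with a partial transcript form a product set. Hence $U$ and $U'$ remain independent given $(x,F)$, and so do $B$ and $U'$. In terms of the entropy $H$,
$$\mathbf I(x;B\mid U',F)=H(B\mid U',F)-H(B\mid x,F)\le\mathbf I(x;B\mid F).$$
Summing over the messages proves the lemma. $\square$

Finally, we need to measure how far some unit vectors $x_1,\dots,x_r$ are from being orthogonal. Let $\Gamma$ be their Gram matrix and put
$$\Phi=-\log\det\Gamma\ \ge\ 0 .$$

**Lemma 7** *Let $x_1,\dots,x_r$ be independent uniform unit vectors in $\mathbb R^d$, where $0<\eta<1$ and $r\le\eta d/2$.*

*(a) The off-diagonal entries of $\Gamma$ have a density proportional to $(\det\Gamma)^{(d-r-1)/2}$.*

*(b) $\log\mathbf E\exp\big((1-\eta)d\,\Phi/2\big)\le(r^2/4)\log(4/\eta)$.*

**Proof:** Part (a) is the classical law of a sample correlation matrix [14, Theorem 5.1.3].

For (b) we may assume $r\ge2$. We have $\det\Gamma=\prod_{i=1}^{r-1}b_i$, where $b_i$ is the squared distance from $x_{i+1}$ to the span of its predecessors. The $b_i$ are independent with law $\mathrm{Beta}((d-i)/2,\,i/2)$. Writing $\psi$ for the digamma function, the formula for beta moments gives
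$$\log\mathbf E\,b_i^{-(1-\eta)d/2}=\int_{(d-i)/2}^{d/2}\psi-\int_{(\eta d-i)/2}^{\eta d/2}\psi .$$
Now $\log(y/2)\le\psi(y)\le\log y$ for $y\ge1$, and $(\eta d-i)/2\ge\eta d/4\ge1$. So the right side is at most $(i/2)\log(4/\eta)$. Sum over $i$. $\square$

## 3 The Growth of Information

### 3.1 A Bound for All Protocols

Theorems 1 and 3 both follow from the next theorem. It allows a public hint $y$, which will be used only for least squares.

**Theorem 8** *Let $x,P,Q$ be as in Section 2. Let $y$ be known to both parties and independent of $(P,Q)$ given $x$, and put $J=\mathbf I(x;y)$. Consider a protocol with $t$ messages and at most $S-J$ bits in total, where $1\le S\le\gamma^2n^2/100$. Its transcript $\Pi$ satisfies*
$$\mathbf I(x;y,\Pi)\le\frac2\gamma\,e^{6\gamma t}\,(J+\Delta),\qquad\text{where }\Delta=2\sqrt S\log(4/\gamma).$$

The proof rests on the following inequality. It says that if $Z$ tells us little about $P$, then nearly half of its information about $x$ is still news to someone who knows $P$.

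**Lemma 9** *Let $S$ and $\Delta$ be as above. If a random variable $Z$ has $\mathbf I(P;Z)\le S$, then*
$$\mathbf I(x;Z)\le(1+e^{6\gamma})\,\mathbf I(x;Z\mid P)+\Delta .$$

**Proof:** Put $D=\mathbf I(x;Z\mid P)$, which we may assume finite. Let $r=\lceil\sqrt S\rceil$, so that $r\le2\sqrt S\le\gamma m/2$. Given $(P,Z)$, draw $X=(x_1,\dots,x_r)$ as independent samples from the conditional law of $x$.

We compare $X$ with two reference laws. One is $\omega^r$. The other, $\nu$, is obtained by choosing a uniform $m$-dimensional subspace and then $r$ independent uniform unit vectors in it.

Each pair $(x_i,Z)$ has the law of $(x,Z)$. So (2) gives
$$r\,\mathbf I(x;Z)\le\mathrm{KL}(X\mid Z\,\|\,\omega^r). \tag{3}$$

Let $\omega_P$ be the uniform measure on the unit sphere of $P$. Since this is the law of $x$ given $P$,
$$\mathrm{KL}(X\mid P,Z\,\|\,\omega_P^r)=rD. \tag{4}$$
By the chain rule, the law of $(P,X)$ given $Z$ has expected divergence $\mathbf I(P;Z)+rD$ from the joint law used to define $\nu$. Forgetting $P$ can only decrease this, so
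$$\mathrm{KL}(X\mid Z\,\|\,\nu)\le S+rD. \tag{5}$$

Both $\nu$ and $\omega^r$ are invariant under a common rotation of all the vectors. They therefore agree once $\Gamma$ is given. Applying Lemma 7(a) in dimensions $m$ and $n$,
$$\frac{d\nu}{d\omega^r}=c_0\,e^{(n-m)\Phi/2}$$
for a constant $c_0$. Since $\Phi\ge0$ and the density integrates to 1, we have $c_0\le1$. Together with (3) and (5), this yields
$$r\,\mathbf I(x;Z)\le S+rD+\frac{n-m}2\,\mathbf E\Phi . \tag{6}$$

To bound $\mathbf E\Phi$, apply (1) given $(P,Z)$, with reference measure $\omega_P^r$. By (4) and Lemma 7(b),
$$\frac{(1-\gamma)m}2\,\mathbf E\Phi\le rD+\frac{r^2}4\log(4/\gamma). \tag{7}$$
The ratio of the coefficients of $\mathbf E\Phi$ in (6) and (7) is
$$\frac{1+2\gamma}{(1-2\gamma)(1-\gamma)}\le e^{6\gamma}\le2 .$$
Substituting (7) into (6) and dividing by $r$,
$$\mathbf I(x;Z)\le(1+e^{6\gamma})D+\frac Sr+\frac r2\log(4/\gamma).$$
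The last two terms sum to at most $\Delta$. $\square$

**Proof of Theorem 8:** Let $Z_j$ consist of $y$ and the first $j$ messages, and put
$$i_j=\mathbf I(x;Z_j),\qquad a_j=\mathbf I(x;Z_j\mid P),\qquad b_j=\mathbf I(x;Z_j\mid Q).$$
Since $y$ is independent of $(P,Q)$ given $x$, each of $a_0$, $b_0$, $\mathbf I(P;y)$ and $\mathbf I(Q;y)$ is at most $J$. In particular $\mathbf I(P;Z_j)$ and $\mathbf I(Q;Z_j)$ are at most $S$, so Lemma 9 applies to both parties. Lemma 6 with $R=y$ gives
$$a_j+b_j\le a_0+b_0+(i_j-J)\le i_j+J .$$

Suppose that Alice sends message $j$. It is a function of $P$ and $Z_{j-1}$, so $a_j=a_{j-1}$. By Lemma 9,
$$b_j\le i_j-a_j+J\le e^{6\gamma}a_{j-1}+\Delta+J .$$
The symmetric statement holds when Bob speaks. By induction,
$$\max(a_t,b_t)\le(J+\Delta)\sum_{j=0}^te^{6\gamma j}\le\frac{e^{6\gamma t}(J+\Delta)}{3\gamma}.$$
A last application of Lemma 9 gives $i_t\le3a_t+\Delta$, and the theorem follows. $\square$

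### 3.2 Low Rank Approximation

**Proof of Theorem 1:** Put $\Lambda=n^2/M\ge\epsilon^{-4}$, and note that $n\ge\epsilon^{-2}$. Choose $\gamma\in[24\sqrt\epsilon,25\sqrt\epsilon]$ so that $m$ is an integer.

Let the upper half of $A$ contain an orthonormal basis of $P$ as rows, and the lower half an orthonormal basis of $Q$. All other rows are zero. Then
$$A^TA=P+Q=2I-L\succeq2xx^T .$$
On the event $\mathcal G$ of Lemma 4, the second singular value of $A$ satisfies $\sigma_2^2\le2-\gamma^2/36\le2-16\epsilon$.

We give the algorithm $A$ with its entries rounded, which changes $A$ by less than $\epsilon$ in norm. If the algorithm succeeds and $\mathcal G$ holds, its output $V$ satisfies
$$|A-AV|\le(1+\epsilon)(\sigma_2+\epsilon)+\epsilon\le\sigma_2+4\epsilon .$$
Therefore
$$2-2|Vx|^2\le|A-AV|^2\le\sigma_2^2+12\epsilon\le2-4\epsilon ,$$
and in particular $|Vx|^2\ge\epsilon$. This happens with probability at least $1/3$. Fix the algorithm's random string so that it still does.

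Alice and Bob simulate the algorithm by sending its state at the end of each half of each pass. This takes $2p$ messages and $S=2pM$ bits, and the transcript determines $V$.

If $p>\epsilon^{-1/2}\log\Lambda$ we are done, so assume otherwise. Then
$$S\le2n^2\epsilon^{-1/2}\,\frac{\log\Lambda}{\Lambda}\le\frac{\gamma^2n^2}{100},$$
provided $\epsilon_0$ is small. Lemma 5, and Theorem 8 with no hint, give
$$\frac{\epsilon n}{48}-1\le\frac4\gamma\,e^{12\gamma p}\sqrt S\log(4/\gamma).$$
Substituting the bound on $S$ and using $\epsilon\ge\Lambda^{-1/4}$, we get absolute constants $c',c''>0$ with
$$e^{12\gamma p}\ \ge\ \frac{c'\epsilon^{7/4}\Lambda^{1/2}}{\log(1/\epsilon)\sqrt{\log\Lambda}}\ \ge\ \frac{c''\Lambda^{1/16}}{\log^{3/2}\Lambda}\ \ge\ \Lambda^{1/20}.$$
The last step holds because $\Lambda\ge\epsilon_0^{-4}$ is large. Since $\gamma\le25\sqrt\epsilon$, taking logarithms proves the theorem. $\square$

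## 4 Reintroducing Entries

A random order mixes the two halves of the matrix above, so we need a different instance. Fix $\lambda>0$ and let
$$Y=\lambda\sqrt n\,xx^T+W ,$$
where $x$ is a uniform unit vector and the $n^2$ entries of $W$ are independent standard Gaussians.

Give every position an independent uniform label in $\{1,\dots,K\}$. Sort the positions by label, breaking ties at random. The resulting order is uniform. The labels and the order, together denoted $R$, are public. Player $j$ holds the entries $Y_j$ with label $j$. Given $(x,R)$, the players' inputs are independent.

The following lemma takes the place of Lemma 9. Its proof is in the appendix.

**Lemma 10** *For every $\lambda>0$ there are $K\ge2$ and $C$ such that the following holds for large $n$. If $\sqrt n\le S\le n^2$ and $\Pi$ is a function of $(Y,R)$ with at most $S$ bits, then for every $j$,*
$$\mathbf I(x;\Pi\mid R)\le2\,\mathbf I(x;\Pi\mid Y_j,R)+C\sqrt S\,n^{1/4}.$$

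**Proof of Theorem 2:** Take $\lambda=14\beta$. Give the algorithm $Y/n$, with its entries rounded and clipped to $[-1,1]$. With probability $1-o(1)$ there is no clipping, $|W|\le3\sqrt n$, and Player 1 holds at least $n^2/(2K)$ entries.

In that case $|Y-Y_k|\le3\sqrt n$. So a successful output has $|Y-YV|\le4\beta\sqrt n$, and
$$\lambda\sqrt n\,|x-Vx|\le|Y-YV|+|W|\le7\beta\sqrt n .$$
Thus $|Vx|^2\ge3/4$.

Suppose that the algorithm reads at most $N$ entries. The players simulate it on a blackboard, in cycles. Player 1 runs it until it halts or moves beyond his entries, and writes its state. Each later player continues the run on his own entries. If the algorithm has already halted or returned to the beginning, he just copies the state.

Every cycle but the last reads all the entries of Player 1. We may therefore stop after
$$t=K\big(\lfloor2KN/n^2\rfloor+1\big)$$
messages, each of at most $2n^{3/2-\delta}$ bits. Fix the algorithm's random string so that, with probability at least $1/3$, the simulation yields $|Vx|^2\ge3/4$.

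We claim that $t\ge(\delta/3)\log_2n$, which proves the theorem. We may assume $t\le\log_2n$ and take $S=2n^{3/2-\delta}\log_2n$. Let $\Pi_h$ consist of the first $h$ messages, and let $i_h=\mathbf I(x;\Pi_h\mid R)$. If Player $j$ writes message $h$, then
$$\mathbf I(x;\Pi_h\mid Y_j,R)=\mathbf I(x;\Pi_{h-1}\mid Y_j,R)\le i_{h-1}.$$
The inequality is Lemma 6, with the other players merged into one. Lemma 10 now gives $i_h\le2i_{h-1}+C\sqrt S\,n^{1/4}$, and so
$$i_t\le2^tC\sqrt S\,n^{1/4}=2^t\cdot O\big(n^{1-\delta/2}\sqrt{\log n}\big).$$
Since $R$ is independent of $x$, Lemma 5 gives $i_t\ge n/64-1$. The claim follows for large $n$. $\square$

## 5 Least Squares

We return to the subspaces $P$ and $Q$, and give the parties a hint. The hint is strong enough that one regularized solve recovers $x$. It is also weak enough that $1/\gamma$ messages cannot.

**Proof of Theorem 3:** Note that $n\ge\kappa^2$. Choose $\gamma\in[10^5/\kappa,\,2\cdot10^5/\kappa]$ so that $m$ is an integer. Put
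$$\alpha^2=10^{-5}\gamma,\qquad\mu=10^{-9}\gamma^2,\qquad y=\alpha x+\xi ,$$
where $\xi\sim N(0,I/n)$ is independent of everything else. Comparing $y$ with $\xi$ in relative entropy gives $J=\mathbf I(x;y)\le\alpha^2n/2$. The input is
$$A=\begin{bmatrix}I-P\\ I-Q\\ \sqrt\mu\,I\end{bmatrix},\qquad b=\begin{bmatrix}0\\0\\ \sqrt\mu\,y\end{bmatrix}.$$
We have $A^TA=L+\mu I$, so the condition number is at most $\sqrt{3/\mu}\le0.6\kappa$. The solution is
$$z^*=\alpha x+w,\qquad w=\mu(L+\mu I)^{-1}\xi .$$

Write $\|z\|=|Az|/\sqrt\mu$, so that $\|z\|\ge|z|$ and $\|x\|=1$. By Lemma 4, for large $\kappa_0$,
$$\mathbf E\big[\mathbf 1_{\mathcal G}\|w\|^2\big]=\frac\mu n\,\mathbf E\big[\mathbf 1_{\mathcal G}\operatorname{Tr}(L+\mu I)^{-1}\big]\le\frac1n+\frac{9\mu}{2\gamma}\le5\cdot10^{-4}\alpha^2 .$$
Hence, with probability at least $9/10$, we have $\|w\|\le\alpha/10$ and $|y|\le3$. In that case either guarantee of the theorem implies $|\hat z-z^*|\le0.55\alpha$, and so $|\hat z-\alpha x|\le0.65\alpha$.

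Rounding the input perturbs $A$ and $b$ by $O(n^{-9})$, whereas $\mu\ge1/n$ and $\alpha\ge n^{-1/4}$. After rounding, the condition number is therefore still at most $\kappa$, and $|\hat z-\alpha x|\le0.7\alpha$. So the line $V$ through $\hat z$ has $|Vx|^2\ge1/2$ with probability at least $1/3$. Fix the random string and simulate the algorithm as before, with Alice holding the first $n$ rows. Lemma 5 gives
$$\mathbf I(x;y,\Pi)\ge n/96-1 .$$

Suppose that $2p\le1/\gamma$. Since $M\le\gamma^4n^2$ and $n\ge\gamma^{-2}$, Theorem 8 applies with $S=2\gamma^3n^2$. It gives
$$\mathbf I(x;y,\Pi)\le10^{-5}e^6\,n+4e^6\sqrt{2\gamma}\,\log(4/\gamma)\,n .$$
For large $\kappa_0$ this is less than $n/200$, a contradiction. So $p>1/(2\gamma)=\Omega(\kappa)$. $\square$

## 6 Conclusions and Future Directions

We have shown that the square root in the convergence rate of Krylov methods is forced by limited memory. Two subspaces whose dimensions fall short of $n/2$ by $\gamma n$ create a spectral gap of order $\gamma^2$, while information about their common vector grows at a rate of order $\gamma$.

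Theorem 2 is weaker than Theorem 1 in two ways. It stops at memory $n^{3/2-\delta}$, and it does not contain the factor $1/\sqrt\epsilon$. We expect that both restrictions can be removed. Our bounds also rely on a reading order that stays the same from pass to pass, so they do not cover random access or fresh samples in every iteration. Finally, they concern finding the leading singular vectors. They leave open the pass complexity of estimating $|A|$ alone.

## 7 Appendix

The proof of Lemma 10 again uses independent copies of $x$. In place of the explicit density in Lemma 9, we use a linear test function on the player's entries.

**Proof of Lemma 10:** Put $q=1/K$ and $s=\lambda^2q$. We will choose $K$ so that $s\le1$ is below a small absolute constant. Implied constants may depend on $\lambda$ and $K$.

Let $\Omega$ be the 0/1 matrix of the player's positions. Write $\circ$ for the entrywise product, and identify $Y_j$ with $B=\Omega\circ Y$. Let $\bar\Omega$ be $\Omega$ with $q$ subtracted from every entry.

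*Norm bounds.* We use the following consequence of [4]. Suppose an $n\times n$ matrix has independent centered entries of variance at most $\sigma^2$ and magnitude at most $\sigma\sqrt n/\log n$. Then its norm is at most an absolute constant times $\sigma\sqrt n$, except with probability $n^{-10}$.

After truncating the Gaussians at $\log n$, this gives
$$|\Omega\circ W|,\ |\bar\Omega|\ \le\ C_0\sqrt{qn}$$
except with probability $O(n^{-10})$, where $C_0$ is absolute. With the same probability, all coordinates of $x$ are $O(\sqrt{\log n/n})$. Then, for large $n$,
$$|\Omega\circ xx^T|\le q+|\bar\Omega|\max_ax(a)^2\le2q .$$
So, except with probability $O(n^{-10})$,
$$\lambda\sqrt n\,|B|\le(C_0+2)\sqrt s\,n . \tag{8}$$

*Independent copies.* Put $D=\mathbf I(x;\Pi\mid B,R)$ and $r=\lceil\sqrt S\,n^{-1/4}\rceil\le n/4$. Given $(B,\Pi,R)$, draw $X=(x_1,\dots,x_r)$ as independent samples from the conditional law of $x$. Let $\nu_0$ be the law of $\Omega\circ W$ given $R$, and define
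$$\mathcal K=\mathrm{KL}(X\mid\Pi,R\,\|\,\omega^r),\qquad\mathcal J=\mathrm{KL}(B\mid X,\Pi,R\,\|\,\nu_0).$$
By (2), $\mathcal K\ge r\,\mathbf I(x;\Pi\mid R)$.

Let $\zeta=\mathrm{KL}(B\mid R\,\|\,\nu_0)\ge0$. The formula for the divergence between Gaussians gives
$$\zeta+\mathbf I(x;B\mid R)=\mathrm{KL}(B\mid x,R\,\|\,\nu_0)=\frac{\lambda^2n}2\,\mathbf E|\Omega\circ xx^T|_F^2=\frac{sn}2 .$$
Expanding $\mathrm{KL}(B,X\mid\Pi,R\,\|\,\nu_0\otimes\omega^r)$ by the chain rule in both orders, we get
$$\mathcal K+\mathcal J=\zeta+\mathbf I(B;\Pi\mid R)+r\big(\mathbf I(x;B\mid R)+D\big)\le S+rD+\frac{rsn}2 . \tag{9}$$
In particular $\mathcal K$ is finite. It remains to show that $\mathcal J$ nearly cancels the last term.

*The test function.* Let $\Sigma=\sum_ix_ix_i^T$. Obtain $T$ from $\Sigma$ by replacing each eigenvalue $u$ with $\min(u,2)$. Apply (1), given $(X,\Pi,R)$, to the function $\lambda\sqrt n\langle B,T\rangle$. Each $(x_i,B,R)$ has the law of $(x,B,R)$, so $\lambda\sqrt n\,\mathbf E\langle B,\Sigma\rangle=rsn$. Therefore
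$$\mathcal J\ge rsn-\lambda\sqrt n\,\mathbf E\big[|B|\operatorname{Tr}(\Sigma-T)\big]-\frac{\lambda^2n}2\,\mathbf E|\Omega\circ T|_F^2 . \tag{10}$$

We have $|\Omega\circ T|_F^2=q\operatorname{Tr}T^2+\langle\bar\Omega,T\circ T\rangle$. The matrix $T\circ T$ is positive semidefinite by the Schur product theorem [7], and $T\preceq\Sigma$. Hence
$$\langle\bar\Omega,T\circ T\rangle\le|\bar\Omega|\sum_a\Sigma(a,a)^2\le|\bar\Omega|\,r\sum_{i,a}x_i(a)^4 .$$
Each $x_i$ on its own is uniform and independent of $R$, and $\mathbf E\sum_ax_i(a)^4\le3/n$. So the right side has expectation $O(r^2/\sqrt n)$.

Now combine (9) and (10), using (8). The event on which (8) fails contributes $o(1)$ by Cauchy–Schwarz, since $\operatorname{Tr}(\Sigma-T)\le r$ and $\mathbf E|B|^2=O(n^2)$. We obtain
$$\mathcal K\le S+rD+\frac{sn}2\,\mathbf E\big[\operatorname{Tr}T^2-r\big]+(C_0+2)\sqrt s\,n\,\mathbf E\operatorname{Tr}(\Sigma-T)+O(r^2\sqrt n). \tag{11}$$

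*The Gram matrix.* Let $u_1,\dots,u_r$ be the eigenvalues of the Gram matrix of $X$. They are also the nonzero eigenvalues of $\Sigma$, and they sum to $r$. So $\Phi=\sum_i\phi(u_i)$, where $\phi(u)=u-1-\log u$. For every $u>0$,
$$\min(u,2)^2-2u+1\le4\phi(u),\qquad\max(u-2,0)\le2\phi(u),$$
as one checks by differentiating on $(0,2]$ and on $[2,\infty)$. Summing over the eigenvalues gives $\operatorname{Tr}T^2-r\le4\Phi$ and $\operatorname{Tr}(\Sigma-T)\le2\Phi$.

Choose $K$ so that $2s+2(C_0+2)\sqrt s\le1/8$. Then (11) becomes
$$\mathcal K\le S+rD+\frac n8\,\mathbf E\Phi+O(r^2\sqrt n).$$
By (1) and Lemma 7(b) with $d=n$ and $\eta=1/2$, we have $(n/4)\,\mathbf E\Phi\le\mathcal K+r^2$. Thus $\mathcal K\le2S+2rD+O(r^2\sqrt n)$, and
$$\mathbf I(x;\Pi\mid R)\le\frac{\mathcal K}r\le2D+\frac{2S}r+O(r\sqrt n)=2D+O\big(\sqrt S\,n^{1/4}\big).\qquad\square$$
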